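# The Sample Cost of Binary Guardians in Tabular Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarded offline reinforcement learning (RL) fits a binary out-of-distribution (OOD) classifier, the *guardian*, to the logged state-action pairs. It then optimizes a policy in an estimated model under a budget on rejected steps. We determine what this design costs in data. We consider finite Markov decision processes with $S$ states, effective horizon $H$, independent samples, and an optimal policy covered with coefficient $C$. The model is the empirical one, and a guardian may be any function of the logged pairs that rejects at most one eighth of them.

For small relative error $\varepsilon$, and $S,C$ above constants, one guardian needs order $SCH^2/\varepsilon^3$ samples, even if an oracle tunes its budget. This exceeds the minimax sample size by a factor of $H/\varepsilon$. With $k$ guardians the factor becomes an explicit quantity $R_k(H,\varepsilon)$, up to a polynomial in $k$, and no fixed $k$ attains the minimax rate. For problems with no further safety constraints, nested count thresholds match these bounds up to logarithms and a polynomial in $k$ whenever $\varepsilon H\le R_k$. This condition always holds if $k=1$ or $\varepsilon\le 1/H$.

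## 1 Introduction

Offline RL is attractive for treatment optimization because it requires no experiments on patients. Its main hazard is that the optimizer exploits model errors where data are scarce. Yan et al. [1] address this with Offline Guarded Safe Reinforcement Learning ($\mathsf{OGSRL}$). A guardian learned from the logged state-action pairs labels each pair as accepted or rejected, and the discounted number of rejected steps is constrained. The framework is modular: the guardian may be a polynomial sublevel set, a thresholded density estimate, or a nearest-neighbor rule.

The error bound in [1] scales with the reciprocal of the smallest data density on the support. Confidence-bound methods avoid this dependence. They require only that the data cover one optimal policy, and their error decays at the minimax rate $N^{-1/2}$ in the sample size $N$ [2, 3]. One might hope that a better classifier, or a better budget, would give $\mathsf{OGSRL}$ the same guarantee.

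Earlier work on binary filters leaves this open. Under single-policy coverage, optimizing the threshold in the bound of Liu et al. [4] gives the rate $N^{-1/4}$. Inserting a count threshold into the simulation bound for MOReL [5] gives $N^{-1/3}$, with larger powers of $S$ and $H$ than we obtain. These are upper bounds. The lower bounds in [2, 3, 5] hold for all learners, so they cannot isolate the cost of a binary filter. The closest separation we know is an $N^{-1/3}$ lower bound for one particular actor-critic algorithm [6].

**Contributions.** We work in finite spaces, with the empirical model and with guardians that see only the logged pairs and reject at most one eighth of them.

1. We prove a lower bound for every such guardian and every budget. With one guardian, the worst-case error is at least of order $(SCH^2/N)^{1/3}$ for large $N$, against the minimax error $(SCH/N)^{1/2}$.
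2. We extend the bound to $k$ guardians and identify the joint dependence on $k$, the horizon and the accuracy.
3. When $\varepsilon H\le R_k$ and there are no further safety constraints, we prove an upper bound that matches up to logarithms and a polynomial in $k$.

## 2 Problem Statement

**Modeling the offline problem.** Consider a Markov decision process (MDP) with at most $S$ states and a finite set of actions at each state. It has transition kernel $\mathcal T$, known reward $r\in[0,1]$, initial distribution $\rho_0$, and discount factor $\gamma\in[1/2,1)$. Put $H:=1/(1-\gamma)$ and write $x=(s,a)$ for a state-action pair. Policies are stationary and may randomize. Following [1], let
$$V^\pi_{\diamond,\mathcal T}(\rho_0):=\mathbb E_\pi\sum_{h\ge0}\gamma^h\diamond(x_h).$$
The normalized value is $J(\pi):=V^\pi_{r,\mathcal T}(\rho_0)/H$. A policy $\pi$ is *$\varepsilon$-optimal* if $J(\pi)\ge\max_{\pi'}J(\pi')-\varepsilon$. The occupancy $\omega^\pi(x):=\sum_h\gamma^h\Pr_\pi(x_h=x)$ has total mass $H$.

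The dataset consists of $N$ independent transitions $(x,s^+)$, with $x\sim\mu$ and $s^+\sim\mathcal T(\cdot\mid x)$. Let $\mathcal X_N$ be the list of its state-action pairs, and let $n(x)$ be the number of occurrences of $x$. A pair is *logged* if $n(x)\ge1$. The model $\widehat{\mathcal T}(\cdot\mid x)$ is the empirical next-state distribution at a logged pair, and an arbitrary distribution elsewhere. This is the finite counterpart of the kernel estimate in [1].

An instance has *coverage $C$* if some deterministic optimal policy $\pi^*$ satisfies $\omega^{\pi^*}(x)/H\le C\mu(x)$ for all $x$.

**Definition 1 ($k$-guardian learner).** A *guardian rule* is a possibly randomized map from $\mathcal X_N$ to $k$ functions $\hat g_1,\dots,\hat g_k$ from pairs to $\{0,1\}$, where $1$ means rejection. We require $\sum_x n(x)\hat g_i(x)\le N/8$ for every $i$. A *$k$-guardian learner* applies a guardian rule, chooses feasible budgets $\bar c_1,\dots,\bar c_k$, and returns an optimal solution of
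$$\max_\pi\ V^\pi_{r,\widehat{\mathcal T}}(\rho_0)\quad\text{s.t.}\quad V^\pi_{\hat g_i,\widehat{\mathcal T}}(\rho_0)\le\bar c_i,\quad i=1,\dots,k.\tag{$\mathsf{GSRL}_k$}$$

For $k=1$ this is Problem $\mathsf{GSRL}$ of [1], with trimming level $\alpha_{\mathsf c}\le1/8$ and vacuous physiological constraints. The experiments in [1] also use a penalized form, which for prices $\lambda_i\ge0$ reads
$$\max_\pi\ \frac1H V^\pi_{r,\widehat{\mathcal T}}(\rho_0)-\sum_{i=1}^k\lambda_iV^\pi_{\hat g_i,\widehat{\mathcal T}}(\rho_0).\tag{$\mathsf{PEN}_k$}$$

Some limit on what the guardian sees is needed for the question to have content. A guardian with access to everything could run any algorithm and reject the actions it does not choose. We adopt the design of [1], where the guardian is fitted to $\mathcal X_N$.

**Example scenario.** Suppose that two patient conditions have the same treatment frequencies in the records. In the first, a certain drug is slightly harmful but happened to produce good outcomes. In the second, the drug is a necessary step of the best treatment plan, although few patients on that plan need it. The guardian sees the same counts in both conditions. A low price on the drug admits the harmful use. A high price, accumulated over many such conditions, makes the optimizer abandon the best plan.

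**Goal.** We seek the sample size at which the best $k$-guardian learner becomes $\varepsilon$-optimal on all instances with coverage $C$. For unrestricted learners, and $C$ above a constant, it is $SCH/\varepsilon^2$ up to logarithms [2, 3].

## 3 Method

Algorithm 1 uses a ladder of nested count thresholds. We first define the ladder, then show that no guardian rule can improve substantially on it, and finally bound the error of the algorithm.

> **Algorithm 1: Guardian ladder**
>
> 1. **Input:** the dataset, $k$, $\varepsilon$, $\delta$. Put $\iota:=\log(24kHN^2/\delta)$. Let $\widehat{\mathcal T}$ be uniform at unlogged pairs.
> 2. Compute $R_k$ and $m_0,\dots,m_k$ from Definition 2.
> 3. For $j=1,\dots,k$, set $\hat g_j(x):=\mathbb I\{n(x)<10\iota m_j/\varepsilon^2\}$ and $\lambda_j:=\varepsilon R_k/m_j$.
> 4. Solve the Bellman optimality equation of $\mathsf{PEN}_k$, and let $\hat\pi$ be greedy at every state.
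> 5. **Output** $\hat\pi$, with budgets $\bar c_j:=V^{\hat\pi}_{\hat g_j,\widehat{\mathcal T}}(\rho_0)$.

### 3.1 Constructing the Guardian Ladder

**Definition 2 (Guardian overhead).** Let $\Phi_R(m):=R\max\{m,\sqrt m\}$. For $\varepsilon\in(0,1]$, the *overhead* $R_k=R_k(H,\varepsilon)$ is the unique $R\ge1$ for which the sequence
$$m_0=\varepsilon^2,\qquad m_j=\Phi_R(m_{j-1})$$
satisfies $m_k=H$.

**Lemma 1.** *The overhead is*
$$R_k=\min_{1\le i\le k}\Big(H\,\varepsilon^{-2^{1-i}}\Big)^{1/(k-i+2-2^{1-i})}.$$
*In particular,*
$$R_1=H/\varepsilon,\qquad R_k\ge\max\{H^{1/k},\ \varepsilon^{-1/(2^k-1)}\},$$
*and $R_k\le2$ once $k\ge\log_2H+\log_2\log_2(2/\varepsilon)+2$.*

The proof is in Appendix A. The part of the ladder below $1$ has the same form as the minimax grid for batched bandits [7]. The geometric part above $1$ accounts for the horizon.

### 3.2 Lower Bound for Every Guardian

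**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $k\ge1$, $H\ge2$, $C\ge8$, $S\ge ck^2$ and $0<\varepsilon\le1/(ck^4)$, and suppose that*
$$\frac{8SCH}{\varepsilon}\ \le\ N\ \le\ \frac{SCH}{\varepsilon^2}\cdot\frac{R_k(H,\varepsilon)}{ck^8}.$$
*For every guardian rule there is an instance with coverage $C$, at most $S$ states and at most three actions per state, on which the following holds with probability at least $0.9$. For all budgets, all prices, and all choices of $\widehat{\mathcal T}$ at unlogged pairs, no optimal solution of $\mathsf{GSRL}_k$ or $\mathsf{PEN}_k$ is $\varepsilon$-optimal.*

*Moreover, $\mu$ is the normalized occupancy of a stationary behavior policy started from $\rho_0$.*

The proof is in Appendix B. All budgets fail on the same event, so tuning them with knowledge of the true dynamics does not help. The guardian rule may also be told $\mu$ and $r$.

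To see where $R_k$ comes from, write $N=R\cdot SCH/\varepsilon^2$ and consider pairs with about $m/\varepsilon^2$ samples. Keeping the optimizer from exploiting their noise requires a price of about $\varepsilon/\max\{m,\sqrt m\}$ per visit. The optimal policy may spend about $m/R$ steps on such pairs, so it tolerates a price of only about $\varepsilon R/m$. Each scale $m$ therefore needs some $\lambda_i$ between these two values. When $R$ is well below $R_k$, there are $k+1$ disjoint windows of this kind and only $k$ prices.

**Connections to support filters.** The methods of [4, 5] assign a pessimistic terminal value to a rejected pair. Theorem 1 with $k=1$ also holds when rejected pairs receive the minimum value (Appendix B.4). It therefore covers the tabular versions of these methods with that terminal value, provided the filter is a guardian rule in the sense of Definition 1.

### 3.3 Sub-optimality with Finite Samples

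**Theorem 2.** *Let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. Suppose that the instance has coverage $C$ and that*
$$N\ \ge\ 68\,k\,\iota^2\,\frac{SCH}{\varepsilon^2}\,\big(R_k(H,\varepsilon)+\varepsilon H\big).$$
*Then the output of Algorithm 1 is $10\varepsilon$-optimal with probability at least $1-\delta$. It is an optimal solution of $\mathsf{GSRL}_k$ for the reported budgets. If there are at most three actions per state, each guardian rejects at most $N/8$ samples.*

The proof is in Appendix C. The algorithm does not need to know $C$.

Consider all instances with coverage $C$, at most $S$ states and at most three actions per state. Let $N_k$ be the least integer such that, for every $N\ge N_k$, some $k$-guardian learner is $\varepsilon$-optimal with probability at least $1/2$ on each of them.

**Corollary 1.** *Fix $k$. Let $C\ge8$, and let $S$ be large and $\varepsilon$ small in terms of $k$ alone. If $\varepsilon H\le R_k$, then up to logarithmic factors*
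$$N_k\asymp\frac{SCH}{\varepsilon^2}\,R_k(H,\varepsilon).$$
*The condition holds automatically if $k=1$ or $\varepsilon\le1/H$.*

The proof is in Appendix D. The table lists the resulting rates, with logarithms omitted.

| Learner | Sample size divided by $SCH/\varepsilon^2$ | Error at fixed $S,C,H$ |
|---|---|---|
| One guardian | $H/\varepsilon$ | $N^{-1/3}$ |
| Two guardians | $\min\{(H/\varepsilon)^{1/2},(H^2/\varepsilon)^{1/3}\}$ | $N^{-3/7}$ |
| $k$ guardians | $R_k(H,\varepsilon)$ | $N^{-(2^k-1)/(2^{k+1}-1)}$ |
| Unrestricted [2, 3] | $1$ | $N^{-1/2}$ |

**Practical significance.** Within Definition 1, a more elaborate classifier cannot improve the worst-case rate of a count threshold. More thresholds can. When $\varepsilon\le1/H$, Lemma 1 and Theorem 2 show that logarithmically many nested guardians, each with its own budget, recover the minimax sample size up to logarithms. All of them are level sets of one density estimate, and the planning problem remains a constrained MDP.

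## 4 Conclusion

We determined the sample cost of protecting an empirical tabular model with binary classifiers of the logged pairs. A single guardian costs a factor of $H/\varepsilon$ over the minimax sample size. Hence the guarantees of $\mathsf{OGSRL}$ cannot be raised to the optimal single-policy rate by changing the classifier within Definition 1 or by tuning the budget. In the regime of Corollary 1, $k$ guardians reduce the factor to $R_k(H,\varepsilon)$ and no further.

## Appendix A. Proof of Lemma 1

The value $m_k$ is continuous, strictly increasing and unbounded in $R$, and it is at most $1$ when $R=1$. So $R_k$ is well defined.

Taking the square-root branch of $\Phi_R$ for $i$ steps and the linear branch afterwards gives
$$m_k\ge R^{\,k-i+2-2^{1-i}}\,\varepsilon^{2^{1-i}}.$$
For $R\ge1$ the sequence is nondecreasing. Equality therefore holds when $i$ is the number of indices $j<k$ with $m_j\le1$. Setting $m_k=H$ proves the formula.

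In the $i$-th term of the minimum, the exponent of $H$ is at least $1/k$. The exponent of $1/\varepsilon$ is $1/(2^{i-1}(k-i+2)-1)$, which lies between $1/(2^k-1)$ and $1$. This gives the lower bound.

For the last claim, take $i=1+\lceil\log_2\log_2(2/\varepsilon)\rceil$. The corresponding term is at most $(2H)^{1/(k-i+1)}\le2$. ∎

## Appendix B. Proof of Theorem 1

The proof has four steps.

1. We build an MDP with harmful and necessary actions at several count levels.
2. We choose a behavior policy under which the two kinds have identical frequencies.
3. We identify a likely event on which the guardians confuse them.
4. We show that every price vector fails on this event.

The self-loop gadget goes back to [8]. Hiding the roles of states by random labels is in the spirit of [9].

We use rewards in $[-1,1]$ and prove a loss greater than $2\varepsilon$. The map $r\mapsto(r+1)/2$ then gives the theorem. All values are normalized by $H$.

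### B.1 The instance

**Parameters.** Let $\kappa:=10^8k^2$ and $M:=\lfloor(S-5)/(2k+1)\rfloor$. For $c$ large, we have $\kappa^2\varepsilon\le1$ and $S/(4k)\le M\le S/(2k)$. Define $R$ by
$$N=\frac{16kMCH}{\kappa^2\varepsilon^2}\,R.$$
For $c$ large, the assumed range of $N$ gives $\kappa^2\varepsilon\le R\le R_k/\kappa^2$.

In this appendix the ladder is $m_0:=(\kappa^2\varepsilon)^2$ and $m_j:=\Phi_R(m_{j-1})$. It is nondecreasing, because $m_1\ge m_0$ and $\Phi_R$ is increasing. Also $m_1=\Phi_{\kappa^2R}(\varepsilon^2)$ and $\Phi_R\le\Phi_{\kappa^2R}\le\Phi_{R_k}$, so $m_k\le H$.

For $0\le j\le k$, set
$$L_j:=\max\{1,m_j\},\quad u_j:=\frac{\kappa\varepsilon}{\min\{1,\sqrt{m_j}\}},\quad n_j:=\frac{L_j}{16u_j^2}=\frac{m_j}{16\kappa^2\varepsilon^2},\quad w_j:=\frac{Hn_j}{N}.$$
Then $1=L_0\le\dots\le L_k\le H$ and $\kappa\varepsilon\le u_j\le1/\kappa$. Also set
$$b:=\frac1{256(k+1)M},\qquad e_j:=\frac{\min\{1,\sqrt{m_{j-1}}\}}{64k}\quad(1\le j\le k).$$
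Using $e_jL_{j-1}=m_j/(64kR)$ and $C\ge8$, we obtain for $j\ge1$
$$e_ju_{j-1}=\frac{\kappa\varepsilon}{64k},\qquad \frac{w_j}{L_{j-1}}=\frac{e_j}{4CM}\le\frac1{2048kM}\le b,\qquad \frac{n_j}{L_{j-1}}\ge\frac1{16u_{j-1}^2}\ge\frac{\kappa^2}{16}.\tag{1}$$

**States and transitions.** There are four absorbing states $z_+,z_-,z_0,z_*$, each with one action. Their rewards are $1,-1,0,20\varepsilon$, respectively. All other rewards are zero. The remaining states are as follows.

- There are $M$ *traps* of each level $j=0,\dots,k$. Action 0 leads to $z_0$. Action 1 leads to $z_\pm$ with probability $(1\mp u_j)/(2L_j)$, and otherwise stays in place.
- There are $M$ *corridors* of each level $j=1,\dots,k$. Action 0 leads to $z_-$. Action 1 leads to $z_0$ with probability $1/L_{j-1}$, and otherwise stays in place.
- There is a *root* with three actions. The action $\mathsf{wait}$ stays in place. The action $\mathsf{treat}$ leads to each level-$j$ corridor with probability $e_j/M$, and otherwise to $z_*$. The action $\mathsf{divert}$ leads to $z_-$ with probability at least $3/4$, and otherwise to traps and corridors as specified in B.2.

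The initial distribution puts mass $1/4$ on each of the root, $z_+$ and $z_-$. It puts mass $b$ on each trap, and the remaining $63/256$ on $z_0$.

The optimal policy $\pi^*$ takes action 0 in traps and action 1 in corridors, so these states have optimal value $0$. At the root it takes $\mathsf{treat}$. Since $\sum_je_j\le1/64$, the root has optimal value at least $\frac{63}{64}\cdot20\gamma\varepsilon$.

### B.2 The behavior policy

We prescribe an occupancy $\omega_{\mathsf b}$. At the root, let
$$\omega_{\mathsf b}(\mathsf{treat})=\frac1{4C},\qquad\omega_{\mathsf b}(\mathsf{divert})=\frac1{16},\qquad\omega_{\mathsf b}(\mathsf{wait})=H\Big(\frac3{16}-\frac1{4C}\Big).$$
At every trap or corridor $s$ of level $j$, let $\omega_{\mathsf b}(s,0)=b$ and $\omega_{\mathsf b}(s,1)=w_j$.

A nonnegative vector $\omega$ is the occupancy of a stationary policy if it satisfies the flow equations
$$\sum_a\omega(s,a)=\rho_0(s)+\gamma\sum_x\omega(x)\mathcal T(s\mid x).$$
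The equation at the root holds. At a trap or corridor $s$ of level $j$, it holds if we define $\mathcal T(s\mid\mathsf{divert}):=16f(s)/\gamma$, where
$$f(s):=\begin{cases}w_j(1-\gamma+\gamma/L_j)&\text{for a trap},\\ b+(1-\gamma)w_j&\text{for a corridor}.\end{cases}$$
The corridor case uses the middle identity in (1). By (1), $w_0\le w_1$ and $L_j\le H$,
$$\sum_sf(s)\le\frac{2(k+1)}{2048k}+\frac1{256}+\frac1{2048}\le\frac1{128}.$$
These transition probabilities therefore sum to at most $1/4$, as required. The flow equations then determine $\omega_{\mathsf b}$ at the absorbing states. Put $\mu:=\omega_{\mathsf b}/H$.

**Coverage.** The ratio $\omega^{\pi^*}/\omega_{\mathsf b}$ equals $C$ at $\mathsf{treat}$ and at $z_*$. It equals $1$ at action 0 of a trap. At action 1 of a level-$j$ corridor, $\omega^{\pi^*}\le e_jL_{j-1}/(4M)=Cw_j$. At $z_+$, $z_-$ and $z_0$ we have $\mu\ge1/8\ge1/C$. The instance thus has coverage $C$.

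**Random labels.** For each $j\ge1$, group the $2M$ level-$j$ state labels into $M$ *cells* of two. In each cell, an independent fair coin decides which state is the trap and which is the corridor. A level-0 cell consists of a single trap.

Neither $\mu$ nor $r$ depends on the coins. Hence $\mathcal X_N$ and the guardians are jointly independent of the coins.

### B.3 A likely event

For $I\subseteq\{1,\dots,k\}$, let $F_I$ be the set of pairs rejected by some $\hat g_i$ with $i\in I$. We use four properties of a level-$j$ cell. At level 0, the clauses about the corridor are omitted.

- It is *regular* if each of its states has $n(s,0)\ge1$ and $n_j/2\le n(s,1)\le2n_j$.
- It is *reached* if the number of logged transitions from $\mathsf{treat}$ to its corridor is at least half of its mean $n_j/L_{j-1}$.
- It is *lucky* if its trap $s$ has $\widehat{\mathcal T}(z_+\mid s,1)-\widehat{\mathcal T}(z_-\mid s,1)\ge u_j/L_j$, and its corridor $s'$ has $\widehat{\mathcal T}(z_0\mid s',1)\le2/L_{j-1}$.
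- It is *$I$-exposed* if its trap $s$ has $(s,1)\notin F_I$, or its corridor $s'$ has $(s',1)\in F_I$.

**Lemma 2.** *For $c$ large, the following hold together with probability at least $0.9$ over the coins, the data and the guardian rule.*

*(a) All pairs at the root and at the absorbing states are logged. No guardian rejects $\mathsf{wait}$, $z_+$ or $z_-$. Moreover, $\widehat{\mathcal T}(z_-\mid\mathsf{divert})>1/2$, and $n(\mathsf{treat})$ is within a factor of two of its mean.*

*(b) The corridors that have an unlogged action have total mass at most $100\varepsilon$ under $\widehat{\mathcal T}(\cdot\mid\mathsf{treat})$.*

*(c) For every $j\ge1$ and every $I$, and also for $j=0$ and $I=\emptyset$, at least $M/128$ level-$j$ cells are regular, reached, lucky and $I$-exposed.*

*Proof.* (a) Each pair in question has expected count at least $N/(16CH)\ge S/(2\varepsilon)$, which is large. The pairs $\mathsf{wait}$, $z_+$ and $z_-$ each have $\mu$-mass at least $5/32$. A pair with more than $N/8$ samples cannot be rejected. Chernoff bounds give (a) with probability at least $0.99$.

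(b) By (1), both pairs $x$ of a level-$j$ corridor satisfy $N\mu(x)\ge1/(16u_{j-1}^2)$. Hence
$$(1-\mu(x))^{N-1}\le\frac1{N\mu(x)}\le16u_{j-1}^2.$$
The expected number of samples that lead from $\mathsf{treat}$ to a corridor with an unlogged action is therefore at most
$$N\mu(\mathsf{treat})\sum_{j=1}^k32e_ju_{j-1}^2\le N\mu(\mathsf{treat})\,\varepsilon/2.$$
By Markov's inequality, this number is at most $50\varepsilon N\mu(\mathsf{treat})$ with probability at least $0.99$. Together with (a), this gives (b).

(c) Each of the at most five binomial counts that define "regular" and "reached" has mean at least $\kappa^2/16$. By Chebyshev's inequality, a cell lacks one of these two properties with probability at most $320/\kappa^2$. By Markov's inequality, with probability at least $0.99$, at most $M/128$ cells in total lack one.

Now condition on $\mathcal X_N$ and the guardians. This fixes the sets $F_I$ and the regular cells, and leaves the coins fair and independent. Fix $j$, $I$ and a regular level-$j$ cell.

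The cell is $I$-exposed with probability at least $1/2$. Indeed, if both or neither of its action-1 pairs lie in $F_I$, it is always exposed. Otherwise it is exposed for one of the two coin outcomes. A level-0 cell is always $\emptyset$-exposed.

Given the coin, consider the $n\in[n_j/2,2n_j]$ samples of action 1 at the trap. Score a sample $\pm1$ if it ends in $z_\pm$, and $0$ otherwise. The score has mean $-u_j/L_j$, variance $\sigma^2\ge1/(2L_j)$, and third absolute central moment at most $2\sigma^2$. For the average score to reach $u_j/L_j$, it must exceed its mean by
$$\frac{2u_j\sqrt n}{L_j\sigma}\le1$$
standard errors. The Berry–Esseen error is at most $2/(\sigma\sqrt n)\le16u_j\le16/\kappa$. So the trap condition holds with probability at least $0.158-16/\kappa\ge1/8$. The corridor condition holds independently with probability at least $1/2$, by Markov's inequality.

Thus each regular cell is lucky and $I$-exposed with probability at least $1/32$. These events are independent across cells, because they involve different coins and different samples. By Hoeffding's inequality, at least $M/64$ level-$j$ cells are either irregular or both lucky and $I$-exposed, except with probability $e^{-M/2048}$.

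Since $M\ge ck/4$, a union bound over at most $(k+1)2^k$ choices of $(j,I)$ costs at most $0.01$. Discarding the cells that are not regular or not reached proves (c). ∎

By averaging, some fixed outcome of the coins makes (a)–(c) hold with probability at least $0.9$. This outcome is the instance of Theorem 1.

### B.4 Every price vector fails

Assume (a)–(c). Problem $\mathsf{GSRL}_k$ is a linear program in the occupancy measure of the model. By linear programming duality, each of its optimal solutions also solves $\mathsf{PEN}_k$ for some $\lambda\ge0$. It therefore suffices to consider an arbitrary $\lambda\ge0$ and an optimal solution $\hat\pi$ of $\mathsf{PEN}_k$.

Put $p:=\sum_i\lambda_i\hat g_i$, and let $\hat v$ and $\hat q$ solve
$$\hat v(s)=\max_a\hat q(s,a),\qquad\hat q(x)=\frac{r(x)}H-p(x)+\gamma\sum_{s'}\widehat{\mathcal T}(s'\mid x)\hat v(s').\tag{2}$$
The root and the traps have positive initial mass, so $\hat\pi$ takes only greedy actions there. We have $\hat v\le1$ everywhere. By (a), $\hat v(z_\pm)=\pm1$, $\hat v(z_0)\le0$ and $\hat v(z_*)\le20\varepsilon$.

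Let $\tau_j:=u_j/(4kL_j)$, which is nonincreasing in $j$. The $k+1$ intervals
$$(\tau_0,\infty),\ (\tau_1,\tau_0],\ \dots,\ (\tau_k,\tau_{k-1}]$$
are disjoint, so one of them contains no $\lambda_i$. Let $j$ be its index, and let $I:=\{i:\lambda_i>\tau_j\}$. Then $p\le u_j/(4L_j)$ outside $F_I$. If $j=0$, then $I=\emptyset$. If $j\ge1$, then $p>\tau_{j-1}$ on $F_I$.

Among the cells given by (c), at least $M/256$ are exposed through their trap, or at least $M/256$ are exposed through their corridor.

**Case 1: many traps are underpriced.** At such a trap $s$, repeating action 1 has penalized model value at least
$$\frac{\gamma u_j/L_j-u_j/(4L_j)}{1-\gamma\widehat{\mathcal T}(s\mid s,1)}>0.$$
Action 0 is logged, so $\hat q(s,0)\le0$. Hence $\hat\pi$ takes action 1 at $s$ with probability one. Its true value there is
$$-\frac{\gamma u_j}{L_j/H+\gamma}\le-\frac{u_j}3\le-\frac{\kappa\varepsilon}3.$$
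It follows that
$$J(\pi^*)-J(\hat\pi)\ge\frac M{256}\cdot b\cdot\frac{\kappa\varepsilon}3=\frac{\kappa\varepsilon}{3\cdot2^{16}(k+1)}>2\varepsilon.$$

**Case 2: many corridors are overpriced.** At such a corridor $s$, action 0 has model value at most $-\gamma$. Repeating action 1 has model value at most
$$-\frac{\tau_{j-1}}{1-\gamma+2\gamma/L_{j-1}}\le-\frac{u_{j-1}}{12k}.$$
Hence $\hat v(s)\le-u_{j-1}/(12k)$. The cell is reached, so (a) gives $\widehat{\mathcal T}(s\mid\mathsf{treat})\ge e_j/(4M)$.

Every corridor with both actions logged has $\hat v\le0$. Using (b) for the remaining corridors, and then (1),
$$\frac{\hat q(\mathsf{treat})}\gamma\le20\varepsilon+100\varepsilon-\frac M{256}\cdot\frac{e_j}{4M}\cdot\frac{u_{j-1}}{12k}=120\varepsilon-\frac{\kappa\varepsilon}{786432\,k^2}<0.$$
By (a), $\hat q(\mathsf{divert})<0$, whereas waiting forever has model value $0$. Hence $\hat\pi$ waits at the root forever, and
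$$J(\pi^*)-J(\hat\pi)\ge\frac14\cdot\frac{63}{64}\cdot20\gamma\varepsilon>2\varepsilon.$$
This proves Theorem 1. ∎

For the support filters of Section 3.2, we have $k=1$, and $\hat q=-1$ on rejected pairs while accepted pairs carry no price. Take $j=1$ and $I=\{1\}$. Case 1 is unchanged. In Case 2 the exposed corridors have $\hat v\le-\gamma$, so the same conclusion follows.

## Appendix C. Proof of Theorem 2

We use the leave-one-out method of [10], as applied offline in [3]. We absorb variance terms into a quadratic transform of the value function, an idea from the analysis of Lee and Oh [11].

Write $R:=R_k$, $Z:=kH$ and $p:=\sum_j\lambda_j\hat g_j$. The prices satisfy
$$\lambda_j=\frac{\varepsilon}{\max\{m_{j-1},\sqrt{m_{j-1}}\}}\le1,\qquad\lambda_1=1.$$
Thus $0\le p\le k$, and the solutions $\hat v,\hat q$ of (2) take values in $[-Z,1]$. Put $\hat v_+:=\max\{\hat v,0\}$.

For a function $f$ of the state, let $\mathcal T_xf$ and $\sigma_x(f)$ be its mean and standard deviation under $\mathcal T(\cdot\mid x)$. Define $\widehat{\mathcal T}_xf$ likewise. Let $v^\pi$ be the true normalized value function of $\pi$.

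**Lemma 3.** *With probability at least $1-\delta$, every logged pair $x$ satisfies*
$$|(\widehat{\mathcal T}_x-\mathcal T_x)\hat v_+|\le\sigma_x(\hat v_+)\sqrt{\frac{2\iota}{n(x)}}+\frac{5\iota}{n(x)},\tag{3}$$
$$|(\widehat{\mathcal T}_x-\mathcal T_x)\hat v|\le\sigma_x(\hat v)\sqrt{\frac{2\iota}{n(x)}}+\frac{4Z\iota}{n(x)},\tag{4}$$
*and every pair $x=(s,\pi^*(s))$ satisfies*
$$N\mu(x)\le\max\{2n(x),8\iota\}.\tag{5}$$

*Proof.* Condition on $\mathcal X_N$, which fixes $p$, and fix a logged pair $x$. For $y\in[-Z,1]$, let $v^y$ solve (2) with $\hat q(x)$ replaced by the constant $y$. This function takes values in $[-Z,1]$ and is independent of the next states sampled at $x$. By contraction, it is 1-Lipschitz in $y$ in the supremum norm. It equals $\hat v$ when $y=\hat q(x)$.

Take a $1/N$-net of $[-Z,1]$ with at most $3ZN$ points. For a fixed $f$ with values in an interval of length $B$, Bernstein's inequality gives
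$$|(\widehat{\mathcal T}_x-\mathcal T_x)f|\le\sigma_x(f)\sqrt{2\iota/n(x)}+B\iota/n(x)$$
except with probability $2e^{-\iota}$. Apply this to $v^y$ and its positive part, for all net points and for the at most $N$ logged pairs. The total failure probability is at most $12ZN^2e^{-\iota}=\delta/2$.

Passing from the nearest net point to $y=\hat q(x)$ adds at most
$$\frac2N+\frac1N\sqrt{\frac{2\iota}{n(x)}}\le\frac{4\iota}{n(x)}.$$
This proves (3). It also proves (4), because $Z+5\le4Z$.

If $N\mu(x)>8\iota$, a Chernoff bound gives $n(x)\ge N\mu(x)/2$ except with probability $e^{-\iota}$. A union bound over at most $S\le N$ pairs proves (5). ∎

We work on the event of Lemma 3 from now on.

**Step 1: the model does not overrate $\hat\pi$.** Write $\sigma:=\sigma_x(\hat v_+)\le1/2$. We claim that every pair satisfies
$$|(\widehat{\mathcal T}_x-\mathcal T_x)\hat v_+|\le p(x)+\frac\varepsilon H+\frac{\varepsilon\sigma^2}4.\tag{6}$$
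Let $m:=\varepsilon^2n(x)/(10\iota)$. If $m<\varepsilon^2$, which includes unlogged pairs, then $p(x)\ge\lambda_1=1$ and (6) is immediate. Otherwise (3) bounds the left side by
$$\frac{\sigma\varepsilon}{\sqrt{5m}}+\frac{\varepsilon^2}{2m}\le\frac{\varepsilon}{\max\{m,\sqrt m\}}+\frac{\varepsilon\sigma^2}4.$$
For $m\le1$ this inequality uses $\varepsilon\le\sqrt m$. For $m\ge1$ it uses $\sigma/\sqrt{5m}\le\sigma^2/4+1/(5m)$. If $m_{j-1}\le m<m_j$, the first term on the right is at most $\lambda_j\le p(x)$. If $m\ge m_k=H$, it is at most $\varepsilon/H$. This proves (6).

For $x=(s,\hat\pi(s))$, equations (2) and (6) give
$$\hat v(s)\le(1-\gamma)(r(x)+\varepsilon)+\gamma\big(\mathcal T_x\hat v_++\varepsilon\sigma^2/4\big).$$
The right side is nonnegative, so it also bounds $\hat v_+(s)$.

Let $F(t):=t+\varepsilon t^2$. This function is convex and increasing on $[0,\infty)$, and $F'\le4$ on $[0,3/2]$. Moreover, $\mathcal T_xF(\hat v_+)=F(\mathcal T_x\hat v_+)+\varepsilon\sigma^2$. Therefore
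$$F(\hat v_+(s))\le(1-\gamma)(r(x)+5\varepsilon)+\gamma\,\mathcal T_xF(\hat v_+).$$
Iterating this inequality along $\hat\pi$ yields
$$\hat v\le F(\hat v_+)\le v^{\hat\pi}+5\varepsilon.\tag{7}$$

**Step 2: the model does not underrate the optimum.** Now write $\sigma:=\sigma_x(\hat v)\le Z$, and set
$$\theta:=\min\{\varepsilon,1/Z\},\qquad\xi(x):=p(x)+\frac{6\iota}{\theta\max\{n(x),1\}}.$$
We have
$$|(\widehat{\mathcal T}_x-\mathcal T_x)\hat v|\le\frac{\theta\sigma^2}4+\frac{6\iota}{\theta\max\{n(x),1\}}.$$
For logged pairs this follows from (4) and the arithmetic-geometric mean inequality. For unlogged pairs, the left side is at most $Z+1\le6\iota/\theta$. For $x=(s,\pi^*(s))$, equation (2) then gives
$$\hat v(s)\ge(1-\gamma)r(x)+\gamma\big(\mathcal T_x\hat v-\theta\sigma^2/4\big)-\xi(x).$$

Let $G(t):=t-\theta t^2$. This function is concave, with $0\le G'\le4$ on $[-5Z/4,1]$. That interval contains $\hat v(s)$, $r(x)$, $\mathcal T_x\hat v$ and $\mathcal T_x\hat v-\theta\sigma^2/4$. Since $\mathcal T_xG(\hat v)=G(\mathcal T_x\hat v)-\theta\sigma^2$, we obtain
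$$G(\hat v(s))\ge(1-\gamma)(r(x)-\varepsilon)+\gamma\,\mathcal T_xG(\hat v)-4\xi(x).$$
Iterate along $\pi^*$, use $\hat v\ge G(\hat v)$, and combine the result with (7). This gives
$$J(\pi^*)-J(\hat\pi)\le6\varepsilon+4\sum_x\omega^{\pi^*}(x)\xi(x).\tag{8}$$

**Step 3: the optimal policy pays little.** The occupancy $\omega^{\pi^*}$ is supported on at most $S$ pairs. By coverage and (5), it is at most $CH\max\{2n(x),8\iota\}/N$ on each. If $\hat g_j(x)=1$, then $\max\{2n(x),8\iota\}\le20\iota m_j/\varepsilon^2$. Hence, for each $j$,
$$\lambda_j\sum_x\omega^{\pi^*}(x)\hat g_j(x)\le\frac{20\,\iota\,SCHR}{\varepsilon N}.$$
The second term of $\xi$ contributes at most $48\iota^2SCH/(\theta N)$, and $1/\theta\le(1+k\varepsilon H)/\varepsilon$. Altogether,
$$\sum_x\omega^{\pi^*}(x)\xi(x)\le\frac{68\,k\iota^2SCH\,(R+\varepsilon H)}{\varepsilon N}\le\varepsilon.$$
By (8), $\hat\pi$ is $10\varepsilon$-optimal.

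**Step 4: the remaining claims.** Any policy that meets the reported budgets pays no more total penalty than $\hat\pi$. Since $\hat\pi$ solves $\mathsf{PEN}_k$, such a policy cannot have a larger model reward. Thus $\hat\pi$ solves $\mathsf{GSRL}_k$.

With at most $3S$ pairs, each guardian rejects at most $30\iota SH/\varepsilon^2$ samples. This is at most $N/8$, because $\iota\ge\log48$. ∎

## Appendix D. Proof of Corollary 1

For the lower bound, apply Theorem 1 with $N=\lfloor SCHR_k/(ck^8\varepsilon^2)\rfloor$. Since $R_k\ge1$, this is at least $8SCH/\varepsilon$ once $\varepsilon\le1/(16ck^8)$.

For the upper bound, apply Theorem 2 with accuracy $\varepsilon/10$ and $\delta=1/2$. The exponents of $1/\varepsilon$ in Lemma 1 are at most $1$, so $R_k(H,\varepsilon/10)\le10R_k(H,\varepsilon)$. The term $\varepsilon H$ is absorbed by assumption, and $\iota$ is logarithmic in $N$ and $H$.

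Finally, $R_1=H/\varepsilon\ge\varepsilon H$, and $R_k\ge1\ge\varepsilon H$ whenever $\varepsilon\le1/H$. ∎

## Appendix E. Limitations

The results are worst-case statements for finite spaces, independent samples and exact optimization in the empirical model. They do not give rates for the continuous Hölder setting of [1], and they say nothing about its experiments. The constant in Theorem 1 is very large and has not been optimized.

The lower bound does not cover detectors that use next states or the initial distribution, such as ensemble disagreement. It also does not cover guardians that reject more than one eighth of the data. The upper bound does not handle additional physiological constraints. For $k\ge2$ and $\varepsilon H>R_k$, the two bounds differ by a factor of about $\varepsilon H/R_k$, and we do not know which is tight.
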